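\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\alg}{\texttt{FIT-ALG}}

\title{The Observation-Intervention Trade-off in Arbitrary Causal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a budgeted causal bandit, observations are cheap, interventions are expensive, and the learner must decide which to buy. Nair, Patil and Sinha showed that, without backdoor paths, the balance tips when an intervention costs on the order of $1/p$ observations, where $p$ measures how much the nodes vary on their own. We find the tipping point for every causal graph, with arbitrary hidden confounders. It is $p^{-\kappa}$, where the integer $\kappa$ is read off the graph through what we call admissible cuts. More generally, for any arms, any priced experiments and any small node-wise noise levels, the minimax simple regret with budget $B$ is $\Theta(\min\{1,\sqrt{\Lambda/B}\})$ for an explicit combinatorial quantity $\Lambda$. The constants depend only on the graph and the ranges of its nodes, and the lower bound holds for all sufficiently large ranges. The optimal rate is attained without knowing the noise levels. The result is a quantitative form of the completeness theorems of causal identification. It also gives a complete criterion for identifiability when only some mechanisms are positive.
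\end{abstract}

\section{Introduction}
A Causal Bayesian Network (CBN) \cite{Pea09} describes how a system responds when some of its variables are set from outside. In the causal bandit problem \cite{LLR16}, the graph of the network is known, its distribution is not, and a learner looks for the intervention that maximizes the mean of a reward variable. The graph is useful because samples of one kind, passive observations in particular, carry information about interventions that were never performed.

Nair, Patil and Sinha \cite{NPS21} asked what this information is worth. They charge $1$ for an observation and $\gamma$ for an intervention, and study graphs with no backdoor path from an intervenable node to the reward. If each value of each intervenable node has probability at least $p$, their algorithm stops intervening once $\gamma$ exceeds $1/p$, up to a factor bounded by the number of nodes. Later work allows certain patterns of hidden confounding \cite{MNS22,JEK24}. For arbitrary graphs, identification theory \cite{TP02,SP06,HV06,LCB19,KMEK22} says exactly when \emph{unlimited} data from a positive distribution can replace an intervention. It does not say how much data is needed, and so cannot tell a learner how to spend a budget.

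The following example shows how much this leaves open. A shop displays a promotion $X$, which affects a purchase $Y$ through $k$ customer actions $W_1,\dots,W_k$. The customer's hidden intent influences both $X$ and $Y$. Suppose every observed variable deviates from its usual behaviour with probability at least $p$. The front-door formula identifies the effect of the promotion for every $k$. Yet we will see that in the worst case one intervention is worth $p^{-k}$ observations. If instead the promotion reaches the $k$ actions through a single observed click, the price falls to $1/p$, even when the click is confounded with all of them. Our aim is a rule that gives the price for every graph.

\subsection{Our Contributions}
\noindent\textbf{The price of an intervention}: In Section \ref{sec:price} we define admissible cuts. An admissible cut separates the intervened nodes from a confounded group of ancestors of the reward. It removes nodes one at a time, and may remove a node only when that node is no longer confounded with the group. Removing a node $s$ with noise level $p_s$ multiplies the price by $1/p_s$. Theorem \ref{thm:stab} shows that this price controls how errors in the data propagate to causal effects.

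\noindent\textbf{Matching bounds on every graph}: In Section \ref{sec:regret} we determine the minimax estimation error and the minimax simple regret (Theorems \ref{thm:upper} and \ref{thm:lower}). The bounds match simultaneously in the budget, the costs and the noise levels, with no logarithmic gap. Identifiability is not assumed, and the available experiments need not be the arms. The main step is the lower bound. It builds, on any graph, two networks that can be told apart only on samples in which all nodes of an admissible cut deviate at once.

\noindent\textbf{Consequences}: In Section \ref{sec:cons} we show that in the cost model of \cite{NPS21} the threshold is $\gamma\asymp p^{-\kappa}$. We characterize identifiability when some nodes may be deterministic, and show that computing $\kappa$ is NP-hard.

We treat the graph as fixed throughout. In particular, we do not track the dependence on the number of arms, which \cite{LLR16,NPS21} do on their classes of graphs.

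\section{Model and Notations}\label{sec:model}
The causal graph $\G$ is a directed acyclic graph with a set $\V$ of $n$ observed nodes and some hidden nodes, which have no parents. An observed node $w$ has a known finite range $\Omega_w$, and $\Omega_W=\prod_{w\in W}\Omega_w$. The reward $Y\in\V$ has range $\{0,1\}$. A CBN $\PP$ on $\G$ makes the hidden nodes independent, with arbitrary finite ranges. It gives each observed node a \emph{mechanism}, which is a conditional distribution given all its parents, hidden ones included.

We write $w\bi w'$ if $w$ and $w'$ have a common hidden parent. The \emph{districts} of a set $W\subseteq\V$ are its connected components under the $\bi$ edges that lie inside $W$.

Let $\p=(p_w)_{w\in\V}\in[0,1]^{\V}$. We denote by $\M(\p)$ the class of CBNs on $\G$ in which
\[
\PP(w=v\mid Pa(w))\ \ge\ \frac{p_w}{|\Omega_w|}
\]
for every observed node $w$, every $v\in\Omega_w$ and all values of the parents. Thus $w$ takes a uniformly random value with probability $p_w$, and is otherwise unrestricted. We call $p_w$ its \emph{noise level}. If $p_w=0$, nothing is assumed about $w$.

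\subsection{Budgeted Causal Bandits}
We are given two families $\A$ and $\Z$ of subsets of $\V\setminus\{Y\}$. The \emph{arms} are the interventions $do(\X=\x)$ with $\X\in\A$ and $\x\in\Omega_{\X}$. The mean of such an arm is $\mu_{\x}=E[Y\mid do(\X=\x)]$, also written $\mu_a$ for an arm $a$. We assume that some $\X\in\A$ contains an ancestor of $Y$, since otherwise all arms have the same mean.

The sets in $\Z$ are the \emph{experiments}. In each round the algorithm picks $Z\in\Z$ and $z\in\Omega_Z$, pays $c_Z\ge1$, and sees a sample of all observed nodes under $do(Z=z)$. Observation is always available: $\emptyset\in\Z$ and $c_\emptyset=1$. The total payment may not exceed the budget $B$. The setting of \cite{NPS21} is $\A=\Z=\{\emptyset,\{X_1\},\dots,\{X_M\}\}$ with $c_{\{X_i\}}=\gamma$.

\textbf{Simple regret}: The algorithm outputs an arm $a_B$, and its expected simple regret is $\max_a\mu_a-E[\mu_{a_B}]$.

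\textbf{Estimation error}: For a fixed $\X\subseteq\V\setminus\{Y\}$, the algorithm outputs estimates $\widehat\mu_{\x}$, and its error is $E[\max_{\x}|\widehat\mu_{\x}-\mu_{\x}|]$.

Finally, $\nu_Z$ denotes the distribution of the observed nodes when the nodes of $Z$ are set to independent uniform values. The Hellinger distance is $d(\nu,\nu')=\|\sqrt{\nu}-\sqrt{\nu'}\|_2$.

\section{The Price of an Intervention}\label{sec:price}
Fix $\X\subseteq\V\setminus\{Y\}$. Let $D=D(\X)$ be the set of observed nodes that have a directed path to $Y$ containing no node of $\X$. Paths of length zero are allowed, so $Y\in D$. Only the mechanisms of $D$ influence $\mu_{\x}$, and we price each district of $D$ separately.

\subsection{Admissible cuts}
Fix a district $R$ of $D$. For a set $F\subseteq\V\setminus R$ of removed nodes, define
\begin{align*}
A(F)&=\{w\in\V\setminus F:\ w\text{ has a directed path to }R\text{ inside }\V\setminus F\},\\
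C(F)&=\text{the district of }A(F)\text{ that contains }R .
\end{align*}
Both sets contain $R$, and both shrink as $F$ grows.

\begin{definition}
Let $Z$ be an experiment with $Z\cap R=\emptyset$. A sequence $S=(s_1,\dots,s_k)$ of $k\ge0$ distinct nodes outside $Z$ is an \emph{admissible cut} for $(R,Z)$ if
\[
s_j\notin C(Z\cup\{s_1,\dots,s_{j-1}\})\quad\text{for all }j,\qquad\text{and}\qquad A(Z\cup S)\cap\X=\emptyset .
\]
Let $\pi(R,Z)$ be the minimum of $\prod_{s\in S}p_s^{-1}$ over admissible cuts. Set $\pi(R,Z)=\infty$ if there is none or if $Z$ meets $R$. The \emph{price} of $\X$ is
\begin{equation}\label{eq:price}
\Lambda(\X)=\max_{R}\ \min_{Z\in\Z}\ c_Z\,\pi(R,Z),
\end{equation}
where $R$ ranges over the districts of $D(\X)$.
\end{definition}

The idea is that noise performs an intervention on $s$, free of charge, in a fraction $p_s$ of the samples. While $s$ is confounded with $R$, the learner cannot separate these samples from those in which a hidden cause moved $s$. Removing nodes can take others out of $A(F)$ and thereby break $\bi$ paths, so the order of removal matters.

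Table \ref{tab} gives examples. In each of them, every district other than $\{Y\}$ has the admissible cut $(X)$. In the last graph $X$ cannot be removed first, but removing $V_2$ takes $V_1$ out of $A(F)$ and frees $X$. If experiments on $V_2$ and on $X$ are also available there, the price is $\min\{p^{-2},\,c_{\{V_2\}}/p,\,c_{\{X\}}\}$. So the best purchase may be neither an observation nor the intervention of interest.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Directed edges} & \textbf{Confounding} & \textbf{Cut for $R=\{Y\}$} & \textbf{Price}\\ \hline
$X\to Y$ & none & $(X)$ & $p^{-1}$\\ \hline
$X\to Y$ & $X\bi Y$ & none & $\infty$\\ \hline
$X\to W_i\to Y$, $i\le k$ & $X\bi Y$ & $(W_1,\dots,W_k)$ & $p^{-k}$\\ \hline
$X\to V\to W_i\to Y$, $i\le k$ & $X\bi Y$, $V\bi W_i$ & $(V)$ & $p^{-1}$\\ \hline
$V_1\to V_2\to X\to Y$ & $X\bi V_1\bi Y$ & $(V_2,X)$ & $p^{-2}$\\ \hline
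\end{tabular}
\caption{The price of $\{X\}$ with observations only, when all noise levels equal $p$.}\label{tab}
\end{table}

\subsection{Stability of causal effects}
The next theorem bounds the change in a causal effect by the change in the available data. Only one of the two networks has to be noisy.

\begin{theorem}\label{thm:stab}
Let $\PP\in\M(\p)$ and let $\PP'$ be any CBN on $\G$. For each district $R$ of $D(\X)$, let $S_R$ be an admissible cut for $(R,Z_R)$ whose nodes have positive noise levels. Then for every $\x$,
\[
|\mu_{\x}-\mu'_{\x}|\ \le\ \sum_R\,(2n)^{|S_R|+1}\sqrt{\frac{|\Omega_{Z_R\cup S_R}|}{\prod_{s\in S_R}p_s}}\ \ d(\nu_{Z_R},\nu'_{Z_R}),
\]
where primed quantities refer to $\PP'$.
\end{theorem}
The proof is in Section \ref{sec:pfstab}. It follows the recursion of Tian and Pearl \cite{TP02}, which alternates between passing to ancestors and passing to a district. Their recursion in effect intervenes on every node outside the current district. We intervene only on the nodes of the cut, and pay only for those.

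\section{Simple Regret in General Graphs with Budget}\label{sec:regret}
To find the best arm, one need not evaluate arms that can never beat the others. We remove such arms first, following the idea of Lee and Bareinboim \cite{LB18}. Say that $\X'$ \emph{covers} $\X$ if the following hold, where $D=D(\X)$ and $D'=D(\X')$:
\begin{itemize}
\item $D'\subseteq D$;
\item no directed edge goes from $D'$ to $D\setminus D'$;
\item no $\bi$ edge joins $D'$ and $D\setminus D'$.
\end{itemize}
Starting from $\A$, repeatedly delete a set that is covered by another remaining set, until none is. Call the result $\A^*$. By Lemma \ref{lem:cover}, it contains a best arm of every CBN. The price of the bandit problem is
\[
\Lambda=\max_{\X\in\A^*}\Lambda(\X).
\]

\alg{} (Algorithm \ref{alg}) divides the \emph{budget} equally among the experiments, so that cheap ones are run more often. It then fits one network to all the data. It does not use $\p$ and computes no cuts.

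\begin{algorithm}[ht]
\caption{\alg}\label{alg}
\begin{algorithmic}
\State INPUT: $\G$, $\A$, $\Z$, the costs $c_Z$, and $B$.
\end{algorithmic}
\begin{algorithmic}[1]
\State Run each $Z\in\Z$ for $N_Z=\lfloor B/(|\Z|c_Z)\rfloor$ rounds, with a fresh uniform $z\in\Omega_Z$ each time.
\State For each $Z$ with $N_Z\ge1$, let $\widehat\nu_Z$ be the empirical distribution of its samples.
\State Find a CBN $\PP'$ on $\G$ for which $\sum_Z N_Z\,d(\widehat\nu_Z,\nu'_Z)^2$ is within $1$ of its infimum.
\State Set $\widehat\mu_{\x}=\mu'_{\x}$. Output an arm $do(\X=\x)$ with $\X\in\A^*$ that maximizes $\widehat\mu_{\x}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a constant $K$, depending only on $\G$ and the ranges, such that the following hold for all $\p$, all costs, all $B>0$ and all $\PP\in\M(\p)$.
\begin{enumerate}
\item For every $\X$, the estimation error of \alg{} is at most $K\min\{1,\sqrt{\Lambda(\X)/B}\}$.
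\item The expected simple regret of \alg{} is at most $K\min\{1,\sqrt{\Lambda/B}\}$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:pfupper}. Our main result is that neither bound can be improved on any graph. Put $p_0=2^{-n-4}/n$, and call the ranges \emph{large} if $|\Omega_w|\ge2^{2^{n+1}}$ for all $w\ne Y$.

\begin{theorem}\label{thm:lower}
Suppose the ranges are large and $p_w\le p_0$ for all $w$. There is a constant $K'>0$, depending only on $n$, such that the following hold for all costs, all $B>0$ and every adaptive algorithm, even one that knows $\p$.
\begin{enumerate}
\item If $\X$ contains an ancestor of $Y$, the estimation error is at least $K'\min\{1,\sqrt{\Lambda(\X)/B}\}$ on some $\PP\in\M(\p)$.
\item The expected simple regret is at least $K'\min\{1,\sqrt{\Lambda/B}\}$ on some $\PP\in\M(\p)$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:pflower}. Whenever the removal process gets stuck at a set $F$, we build a function of the inputs of $R$ that has mean zero given the data, but nonzero mean under $do(\X=\x)$. This is a noisy version of the parity construction of Shpitser and Pearl \cite{SP06}, with deterministic nodes used as wires. We run these constructions side by side, one for each $F$, and perturb the mechanisms of $R$ by the \emph{product} of the functions. A sample is informative only if it defeats every factor, and that requires an entire admissible cut to deviate. Combining parity constructions to defeat several experiments goes back to \cite{LCB19}. Here the product must also defeat every insufficient pattern of noise.

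\section{Consequences}\label{sec:cons}
We first return to the cost model of \cite{NPS21}. Let $\kappa$ be the maximum, over $\X\in\A^*$ and districts $R$ of $D(\X)$, of the length of a shortest admissible cut for $(R,\emptyset)$. It is infinite if some such cut does not exist.

\begin{corollary}\label{cor:thr}
Let $\A=\Z=\{\emptyset,\{X_1\},\dots,\{X_M\}\}$, let every intervention cost $\gamma$, and let all noise levels equal $p\in(0,p_0]$. For large ranges, the minimax simple regret is
\[
\Theta\left(\min\left\{1,\sqrt{\frac{\min\{\gamma,\ p^{-\kappa}\}}{B}}\right\}\right).
\]
If $\G$ has no hidden nodes, or no $X_i$ has an unblocked backdoor path to $Y$, then $\kappa=1$.
\end{corollary}

The case $\Lambda(\X)=\infty$ gives a statement about identifiability.

\begin{corollary}\label{cor:id}
Let the ranges be large, let $\X$ contain an ancestor of $Y$, and let $T\subseteq\V$. Consider the CBNs in which the nodes of $T$ have strictly positive mechanisms and the others are unrestricted. In this class, the distributions under the experiments in $\Z$ determine all the means $\mu_{\x}$ if and only if every district $R$ of $D(\X)$ has, for some $Z\in\Z$, an admissible cut contained in $T$. The condition can be tested in polynomial time.
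\end{corollary}

For $T=\V$ this is the known criterion for general identifiability \cite{LCB19,KMEK22}. For other $T$ it says which mechanisms actually have to be positive. Although finiteness of the price is easy to decide, its value is hard to compute.

\begin{theorem}\label{thm:np}
Computing $\kappa$ is NP-hard, even when $\A=\{\{X\}\}$ and the effect of $X$ on $Y$ is identifiable from observations.
\end{theorem}
These three statements are proved in Section \ref{sec:pfcons}.

\section{Discussion and Future Work}
The closest bandit results are those of \cite{MNS22} and, with costs, \cite{JEK24}. They use observations under the condition that no $\bi$ path joins an intervenable node to one of its children, and their thresholds depend exponentially on the size of a district. The last graph of Table \ref{tab} violates this condition, and the fourth shows that a large district need not raise the price. Exploring with interventions outside the set of arms was studied in \cite{SMSB23}. The relative value of observational and interventional samples has also been studied for Bayesian structure learning in linear Gaussian models \cite{LDWK26}.

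On the estimation side, \cite{BGK20} gives sample bounds for atomic interventions when in-degrees and districts are bounded, and \cite{SS16} shows by example that identification can be badly conditioned. Theorems \ref{thm:upper} and \ref{thm:lower} give the exact dependence on positivity for each individual graph. Sufficient positivity conditions on the observed distribution are derived in \cite{HCKL24}. Corollary \ref{cor:id} concerns positivity of mechanisms, and is also necessary. The problem of making an effect identifiable at minimum cost was shown to be NP-hard in \cite{AEK22}, by a reduction from vertex cover. Our reduction starts from the same problem.

Three questions remain open. First, our lower bound needs very large ranges, and we do not know whether binary nodes can have a smaller exponent. Second, $K$ and $K'$ are far apart as functions of the graph. A bound that is also tight in the number of arms would combine our result with that of \cite{NPS21}. Third, step 3 of \alg{} is a nonconvex problem, and we make no claim about its running time.

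\section{Proofs of Theorems}
\subsection{Theoretical Preliminaries}
We use two standard facts: total variation distance is at most $d$, and $d$ does not increase when we pass to marginals. The next lemma is also standard.

\begin{lemma}\label{lem:hell}
Let $P=\prod_iP_i$ and $P'=\prod_iP'_i$ be positive distributions of a finite sequence of variables, where $P_i$ and $P'_i$ are the conditional distributions of the $i$th variable given the earlier ones. Put $e_i=(E_P[d(P_i,P'_i)^2])^{1/2}$. Then
\[
a)\ \ d(P,P')\le\sum_ie_i,\qquad\qquad b)\ \ e_i\le2\,d(P,P')\ \text{ for all }i.
\]
\end{lemma}
\begin{proof}
Let $H_i=\prod_{j\le i}P_j\prod_{j>i}P'_j$. Then $d(H_i,H_{i-1})=e_i$, and a) is the triangle inequality. For b), write $P_{\le i}$ and $P_{<i}$ for the marginals of the initial variables. Then
\[
e_i=d(P_{\le i},P_{<i}P'_i)\le d(P_{\le i},P'_{\le i})+d(P'_{<i}P'_i,P_{<i}P'_i)=d(P_{\le i},P'_{\le i})+d(P'_{<i},P_{<i})\le2d(P,P').\qedhere
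\]
\end{proof}

Fix a topological order of $\V$. Following \cite{TP02}, for $W\subseteq\V$ let
\[
Q[W](v)=\sum_u\PP(u)\prod_{w\in W}\PP(v_w\mid Pa(w)),
\]
where $u$ ranges over the values of the hidden nodes, and parents take their values from $(v,u)$. This is a function of $W$ and its observed parents. Two facts are immediate from the definition.
\begin{enumerate}
\item[(Q1)] If no $\bi$ edge joins the disjoint sets $W_1$ and $W_2$, then $Q[W_1\cup W_2]=Q[W_1]\,Q[W_2]$.
\item[(Q2)] If $w\in W$ has no child in $W$, then $\sum_{v_w}Q[W]=Q[W\setminus\{w\}]$.
\end{enumerate}
When all mechanisms are positive, put $q^W_w=Q[W_{\le w}]/Q[W_{<w}]$ for $w\in W$. By (Q2), this is a conditional distribution of $w$ given earlier nodes, and $Q[W]=\prod_{w\in W}q_w^W$. By (Q1),
\begin{equation}\label{eq:tian}
q^W_w=q^C_w\qquad\text{if $C$ is a union of districts of $W$ and $w\in C$.}
\end{equation}

\begin{lemma}\label{lem:greedy}
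Let $Z\cap R=\emptyset$ and $T\subseteq\V$. Start from $F=Z$, and add nodes of $T\setminus(F\cup C(F))$ to $F$ one at a time until $T\subseteq F\cup C(F)$. Then $T$ contains an admissible cut for $(R,Z)$ if and only if the final set satisfies $A(F)\cap\X=\emptyset$.
\end{lemma}
\begin{proof}
If $A(F)\cap\X=\emptyset$, the added nodes form an admissible cut. Conversely, let $S=(s_1,\dots,s_k)$ be an admissible cut inside $T$. If $Z\cup\{s_1,\dots,s_{j-1}\}\subseteq F$, then $s_j\notin C(F)$ by monotonicity, so $s_j\in F$. By induction $Z\cup S\subseteq F$, and hence $A(F)\cap\X=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:cover}
If $\X'$ covers $\X$, then $\max_{\x}\mu_{\x}\le\max_{\x'}\mu_{\x'}$ in every CBN on $\G$. Hence some best arm has its set in $\A^*$.
\end{lemma}
\begin{proof}
Write each node as a function of its parents and of private randomness, and consider $do(\X=\x)$. The observed parents of $D\setminus D'$ lie in $(D\setminus D')\cup\X$, and $D\setminus D'$ shares no hidden parent with $D'$. So the values of $D\setminus D'$ are independent of the hidden parents and private randomness of $D'$. The observed parents of $D'$ outside $D'$ lie in $(D\setminus D')\cup\X$, and they also lie in $\X'$ by the definition of $D'$. Given the values of $D\setminus D'$, the reward is therefore distributed as under some $do(\X'=\x')$. Thus $\mu_{\x}$ is an average of means $\mu_{\x'}$.
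\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}\label{sec:pfstab}
Mixing every mechanism of both networks with a small multiple of the uniform distribution keeps $\PP$ in $\M(\p)$. Both sides of the inequality are continuous under this operation. So we may assume that all mechanisms are positive. For $w\in C\subseteq\V$ and a distribution $\nu$ on $\Omega_\V$, let
\[
e(w,C,\nu)=\big(E_\nu[\,d(q_w^C,q'^{\,C}_w)^2\,]\big)^{1/2}.
\]
Fix a district $R$, and write $Z=Z_R$ and $S_R=(s_1,\dots,s_k)$. For $0\le j\le k$, put
\[
F_j=Z\cup\{s_1,\dots,s_j\},\qquad A_j=A(F_j),\qquad C_j=C(F_j),\qquad \epsilon_j=\max_{w\in C_j}e(w,C_j,\nu_{F_j}).
\]
All observed parents of $A_j$ lie in $A_j\cup F_j$. Hence the marginal of $\nu_{F_j}$ on $A_j\cup F_j$ is $Q[A_j]/|\Omega_{F_j}|$. By Equation \ref{eq:tian}, the conditional distribution of $w\in C_j$ in this marginal is $q_w^{C_j}$. The same holds for $\PP'$, so Lemma \ref{lem:hell}b gives
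\begin{equation}\label{eq:base}
\epsilon_0\le2\,d(\nu_Z,\nu'_Z).
\end{equation}

\begin{lemma}\label{lem:step}
For $1\le j\le k$, we have $\epsilon_j\le2n\,p_{s_j}^{-1/2}\,\epsilon_{j-1}$.
\end{lemma}
\begin{proof}
Write $C=C_{j-1}$ and $W=A_{j-1}\setminus\{s_j\}$. The mechanism of $s_j$ is at least $p_{s_j}$ times the uniform distribution. So $\nu_{F_j}\le\nu_{F_{j-1}}/p_{s_j}$ pointwise, and
\[
e(w,C,\nu_{F_j})\le p_{s_j}^{-1/2}\epsilon_{j-1}\qquad\text{for all }w\in C.
\]
By admissibility $s_j\notin C$, so $C$ is a district of $W$. All observed parents of $W$ lie in $W\cup F_j$. Consider the following two distributions on $W\cup F_j$:
\[
P=\frac{Q[C]\ Q[W\setminus C]}{|\Omega_{F_j}|},\qquad H=\frac{Q'[C]\ Q[W\setminus C]}{|\Omega_{F_j}|}.
\]
The first is the marginal of $\nu_{F_j}$. Their conditional distributions agree outside $C$, and equal $q_w^C$ and $q'^{\,C}_w$ at $w\in C$. By Lemma \ref{lem:hell}a,
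\[
d(P,H)\le n\,p_{s_j}^{-1/2}\epsilon_{j-1}.
\]
No node of $W\setminus A_j$ has a child in $A_j$. Summing these nodes out in reverse topological order, using (Q2), shows that the marginal of $H$ on $A_j\cup F_j$ is $Q'[C\cap A_j]\,Q[A_j\setminus C]/|\Omega_{F_j}|$. The set $C_j$ is a district of $C\cap A_j$. So by Equation \ref{eq:tian}, the conditional distribution of $w\in C_j$ in this marginal is $q'^{\,C_j}_w$. In the corresponding marginal of $P$ it is $q_w^{C_j}$. Lemma \ref{lem:hell}b now gives $\epsilon_j\le2d(P,H)$.
\end{proof}

At the end of the cut $A_k\cap\X=\emptyset$. Hence $A_k\subseteq D$, and therefore $C_k=R$. Let $P_{\x}$ be the distribution of $\V$ under $do(\X=\x)$. To bound its marginal on $A_k\cup F_k$, bound the factors of the nodes in $F_k$ by $1$, and then sum out the nodes outside $A_k\cup F_k$. This shows that the marginal is at most $Q[A_k]$, which is $|\Omega_{F_k}|$ times the marginal of $\nu_{F_k}$. With Equation \ref{eq:base} and Lemma \ref{lem:step}, we get for $w\in R$
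\[
e(w,R,P_{\x})\le\sqrt{|\Omega_{F_k}|}\ \epsilon_k\le2(2n)^k\sqrt{\frac{|\Omega_{F_k}|}{\prod_jp_{s_j}}}\ d(\nu_Z,\nu'_Z).
\]
Finally, under $do(\X=\x)$ the nodes of $D$ have distribution $Q[D]=\prod_R\prod_{w\in R}q_w^R$, evaluated at $\x$. Since $Y\in D$, Lemma \ref{lem:hell}a gives $|\mu_{\x}-\mu'_{\x}|\le\sum_R\sum_{w\in R}e(w,R,P_{\x})$. The theorem follows from $|R|\le n$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}
The algorithm spends at most $B$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$, we have $E[N_Z\,d(\widehat\nu_Z,\nu_Z)^2]\le|\Omega_\V|$. Let $\PP'$ be the network found in step 3, and put $\Phi=\sum_ZN_Z\,d(\nu_Z,\nu'_Z)^2$. The true network is a candidate in that step, so the triangle inequality gives
\[
E[\Phi]\le E\Big[4\sum_ZN_Z\,d(\widehat\nu_Z,\nu_Z)^2+2\Big]\le4|\Z||\Omega_\V|+2 .
\]
Fix $\X$. If $B<|\Z|\Lambda(\X)$, part 1 holds because the error is at most $1$ and $|\Z|\le2^n$. Otherwise, for each district $R$ choose an experiment $Z_R$ and a cut $S_R$ that attain the minimum in Equation \ref{eq:price}. Then $c_{Z_R}\le\Lambda(\X)$, so $N_{Z_R}\ge B/(2|\Z|c_{Z_R})$. Hence
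\[
\pi(R,Z_R)\,d(\nu_{Z_R},\nu'_{Z_R})^2\le\frac{\pi(R,Z_R)\,\Phi}{N_{Z_R}}\le\frac{2|\Z|\,\Lambda(\X)\,\Phi}{B}.
\]
By Theorem \ref{thm:stab}, $\max_{\x}|\widehat\mu_{\x}-\mu_{\x}|$ is at most a constant times $\sqrt{\Lambda(\X)\Phi/B}$. Taking expectations proves part 1. By Lemma \ref{lem:cover}, the simple regret is at most $2\max_{\X\in\A^*}\max_{\x}|\widehat\mu_{\x}-\mu_{\x}|$. Since $|\A^*|\le2^n$, part 2 follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}
The theorem is derived from the following lemma.

\begin{lemma}\label{lem:hard}
Assume the hypotheses of Theorem \ref{thm:lower}. Let $\X\in\A^*$ contain an ancestor of $Y$, and let $R$ be a district of $D=D(\X)$. There are networks $\PP_\delta\in\M(\p)$ for $\delta\in[-1,1]$, and two arms $a^+,a^-$ on $\X$, with these properties.
\begin{enumerate}
\item For every $Z\in\Z$ and $z\in\Omega_Z$, the Kullback--Leibler divergence between the distributions of a sample from $do(Z=z)$ under $\PP_\delta$ and under $\PP_{-\delta}$ is at most $8\cdot5^n\delta^2/\pi(R,Z)$.
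\item The mean $\mu_a(\delta)$ of every arm is affine in $\delta$. Moreover $\mu_{a^\pm}(\delta)=\alpha\pm m\delta$, where $\alpha=\max_a\mu_a(0)$ and $m$ is at least a positive constant depending only on $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta=2^{-n-2}$, so that $4np_0=\eta$. A \emph{sign} is a variable with values $\pm1$. Each node $w\ne Y$ holds a list of $\ell_w\le2^{n+1}$ signs, called its \emph{coordinates}. A hidden node holds a list of independent variables, so any two nodes joined by $\bi$ can share randomness. Random choices are independent unless stated otherwise.

Coordinates are of two kinds. A \emph{soft} coordinate includes a privately drawn factor whose conditional mean has absolute value at most $\eta$. The others are \emph{hard}. Each node $w$ privately \emph{trembles} with probability $4p_w$. If it does, its hard coordinates are replaced by fresh uniform signs and its soft coordinates are left alone. Let $T$ be the set of trembling nodes.

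Given the parents of $w\neq Y$, each list of coordinates then has probability at least
\[
4p_w(1-\eta)^{\ell_w}2^{-\ell_w}\ge2p_w2^{-\ell_w}.
\]
Split $\Omega_w$ into $2^{\ell_w}$ nonempty parts of size at most $2|\Omega_w|2^{-\ell_w}$, one for each list. Let $w$ take a uniform value in the part that encodes its list. Every value has probability at least $p_w/|\Omega_w|$, as $\M(\p)$ requires. The node $Y$ is treated in Step 3.

\medskip\noindent\textbf{Step 1 (a gadget for each failed cut).} Let $\F=\{F\subseteq\V\setminus R:\ A(F)\cap\X\ne\emptyset\}$. Fix $F\in\F$, and write $A=A(F)$ and $C=C(F)$.

For $w\in A\setminus R$, let $\mathrm{next}(w)$ be the child of $w$ on a shortest directed path to $R$ inside $A$. For $w\in C\setminus R$, let $\tau(w)$ be the neighbour of $w$ on a shortest $\bi$ path to $R$ inside $C$. Such a $w$ shares a uniform sign $\lambda_w$ with $\tau(w)$, and draws a private sign $\zeta_w$ of mean $\eta$. Every $w\in A\setminus R$ gets one coordinate $b_w$. With empty products equal to $1$, define
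\[
I_w=\prod_{w':\,\mathrm{next}(w')=w}b_{w'}\prod_{w':\,\tau(w')=w}\lambda_{w'}\quad(w\in A),\qquad
b_w=\begin{cases}I_w\lambda_w\zeta_w&\text{if }w\in C\setminus R\quad\text{(soft)},\\ I_w&\text{if }w\in A\setminus C\quad\text{(hard)}.\end{cases}
\]
Each $w\in A$ can compute $I_w$ from its parents. Put
\[
\sigma_F=\prod_{r\in R}I_r,\qquad\theta_F=\eta^{|C\setminus R|}.
\]
The gadget has two properties.

\emph{(G1) Suppose no node of $A$ is intervened on, and condition on a set $T$ disjoint from $A\setminus C$. Then $\sigma_F-\theta_F$ has mean zero given all the coordinates $b_w$ of the gadget.}

To see this, expand $\sigma_F$ along the edges $w\to\mathrm{next}(w)$. Each $\lambda_w$ appears twice, once at $w$ and once at $\tau(w)$. So $\sigma_F=\prod_{w\in C\setminus R}\zeta_w$, which has mean $\theta_F$. It remains to show that $b$ is independent of $\zeta$. The hard coordinates are functions of the soft ones. For fixed $\zeta$, the soft coordinates therefore determine $\lambda_w\prod_{w':\tau(w')=w}\lambda_{w'}$ for each $w\in C\setminus R$. These products determine $\lambda$, working inwards from the nodes farthest from $R$. Hence $\lambda\mapsto(b_w)_{w\in C\setminus R}$ is a bijection, and the soft coordinates are uniform whatever $\zeta$ is.

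\emph{(G2) The coordinates of $\x$ in this gadget can be chosen so that $E[\sigma_F-\theta_F\mid T]\le-\theta_F$ under $do(\X=\x)$, for every $T$.}

Take a node of $\X\cap A$ whose $\mathrm{next}$-path to $R$ contains no other node of $\X$, and first suppose that nothing trembles. Flipping the coordinate assigned to this node flips $\sigma_F$. So we can choose it to make the mean of $\sigma_F$ at most $0$. Now take any $T$. If some trembling node of $A\setminus C$ has a $\mathrm{next}$-path to $R$ that avoids $\X$, then $\sigma_F$ contains a fresh uniform factor and has mean $0$. Otherwise $T$ does not affect $\sigma_F$. This proves (G2).

We include one gadget for each $F\in\F$, with separate coordinates and randomness, and mark its variables with a superscript $F$. Given $T$, the gadgets are independent under any intervention. Define
\[
f=\prod_{F\in\F}(\sigma_F-\theta_F),\qquad\text{so that }|f|\le2^{|\F|}.
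\]
With the gadget coordinates of $\x$ chosen as in (G2), $E[f\mid T]$ has the same sign for all $T$, and
\begin{equation}\label{eq:effect}
\big|E[f\mid do(\X=\x)]\big|\ \ge\ \prod_{F\in\F}\theta_F\ \ge\ \eta^{\,n2^n}.
\end{equation}

\medskip\noindent\textbf{Step 2 (perturbing $R$ by $f$).} In general no single node of $R$ can compute $f$. However,
\[
f=\sum_{\J\subseteq\F}t_\J\prod_{r\in R}g_{r,\J},\qquad\text{where}\quad g_{r,\J}=\prod_{F\in\J}I^F_r,\quad t_\J=\prod_{F\in\F\setminus\J}(-\theta_F),
\]
and $r$ can compute $g_{r,\J}$. Take a spanning tree of $R$ made of $\bi$ edges, with root $r_0$. The endpoints of each tree edge $e$ share a uniform sign $\chi_e$ and a uniform subset of $\F$. The root privately draws one more uniform subset.

If all the subsets seen by $r$ equal the same $\J$, let $h_r=g_{r,\J}\prod_{e\ni r}\chi_e$, multiplied by $\delta t_\J$ when $r=r_0$. Otherwise let $h_r=0$. Node $r$ privately draws a sign $o_r$ of mean $\eta h_r$.

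Condition on $T$ and on all the variables of Step 1. For a nonempty proper subset $R'\subset R$, some tree edge $e$ has exactly one endpoint in $R'$. The factor $\chi_e$ then gives $\prod_{r\in R'}o_r$ mean zero. In the product over all of $R$ the factors $\chi_e$ cancel, and a nonzero contribution requires all $|R|$ subsets to be equal. So that product has mean $\delta\beta f$, where $\beta=(\eta2^{-|\F|})^{|R|}$. Thus the conditional distribution of $o_R=(o_r)_{r\in R}$ is
\begin{equation}\label{eq:shares}
2^{-|R|}\Big(1+\delta\beta f\prod_{r\in R}o_r\Big),\qquad\text{with }|\beta f|\le\eta .
\end{equation}

\medskip\noindent\textbf{Step 3 (the reward).} Some $X_0\in\X$ has a child in $D$, because $\X$ contains an ancestor of $Y$. Take a spanning tree of $D\cup\{X_0\}$ whose edges are directed edges of $\G$ leading to $Y$, with $X_0$ as a leaf. Let $o_{X_0}$ be a private uniform sign. For $w\in D\setminus R$, let $o_w$ be a private sign of mean $\eta$. Each node $w$ of the tree computes $\rho_w$, the product of $o_w$ and the values $\rho_{w'}$ of its in-neighbours in the tree. For $w\ne Y$ this is a soft coordinate. Under any intervention on $\X$,
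\begin{equation}\label{eq:signal}
\rho_Y=\rho_{X_0}\prod_{w\in D}o_w .
\end{equation}

We must also make the other sets in $\A^*$ suboptimal. For each of the $L=|\A^*|-1<2^{n-1}$ sets $\X'\in\A^*\setminus\{\X\}$, we give $Y$ a \emph{test}. To \emph{send} a sign along a directed path means that each node of the path other than $Y$ holds it in a new hard coordinate, copied from its predecessor. Let $D'=D(\X')$. Since $\X'$ does not cover $\X$, one of two cases holds.

\emph{Case a} ($D'\not\subseteq D$): Then $D'$ meets $\X$. Take a directed path to $Y$ inside $D'$ whose only node in $\X$ is its first. That node draws a uniform sign and sends it along the path. The test passes if $Y$ receives $+1$.

\emph{Case b} ($D'\subseteq D$): There are $w'\in D'$ and $w\in D\setminus D'$ with $w'\to w$ or $w'\bi w$. Through this edge the two nodes share a uniform sign. It is sent from $w'$ to $Y$ inside $D'$, and separately from $w$ to $Y$ inside $D$. The test passes if the two received signs agree. The second path meets $\X'$, because $w\notin D'$.

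In both cases the test passes with probability exactly $1/2$ under every intervention on $\X'$. Under an intervention on $\X$ that sets its test coordinates to $+1$, all tests pass unless some node trembles. That has probability at most $4np_0=\eta$.

With probability $\eta$, the reward is $Y=(1+\rho_Y)/2$. Otherwise $Y$ is the indicator that a uniformly chosen test passes, or $Y=1$ if $L=0$. Each value of $Y$ has conditional probability at least $\eta(1-\eta)/2\ge p_Y/2$. Every other node has at most $|\F|+1+2L\le2^{n+1}$ coordinates. This completes the definition of $\PP_\delta\in\M(\p)$.

\medskip\noindent\textbf{Step 4 (proof of part 1).} Fix $do(Z=z)$. If $Z$ meets $R$, at least one sign $o_r$ is not used. By Equation \ref{eq:shares} the others are uniform, so the sample does not depend on $\delta$ and the divergence is zero.

Suppose $Z\cap R=\emptyset$, and let $b$ be the list of all gadget coordinates. The sample is a randomized function of $(T,b,o_R)$, and the function does not depend on $\delta$. It is therefore enough to bound the divergence for this triple. The distribution of $(T,b)$ does not depend on $\delta$. Given $(T,b)$, the distribution of $o_R$ is that of Equation \ref{eq:shares} with $f$ replaced by $\bar f=E[f\mid T,b]$. Bounding the divergence by the $\chi^2$ divergence, and using $|\beta\bar f|\le1/2$, we find that it is at most
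\[
8\delta^2E[(\beta\bar f)^2]\le8\delta^2\,\Pr\{\bar f\ne0\}.
\]

Suppose $T$ contains no admissible cut for $(R,Z)$. Lemma \ref{lem:greedy} gives $F\in\F$ with $Z\subseteq F$ and $T\subseteq F\cup C(F)$. No node of $A(F)$ is intervened on, and no node of $A(F)\setminus C(F)$ trembles. By (G1) and the conditional independence of the gadgets, $\bar f=0$. Taking a union bound over the node sets $S$ of admissible cuts,
\[
\Pr\{\bar f\ne0\}\le\sum_S\prod_{s\in S}4p_s\le\frac{1}{\pi(R,Z)}\sum_{S\subseteq\V}4^{|S|}=\frac{5^n}{\pi(R,Z)} .
\]

\medskip\noindent\textbf{Step 5 (proof of part 2).} Only the mechanism of $r_0$ depends on $\delta$, and it is affine in $\delta$. So every $\mu_a(\delta)$ is affine.

Define $a^+$ and $a^-$ as follows. Their gadget coordinates are those of (G2). Their test coordinates are the same, and maximize the average probability of passing a test. They assign opposite values to $\rho_{X_0}$. By Equations \ref{eq:shares} and \ref{eq:signal}, with a suitable labelling of the two arms,
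\[
\mu_{a^\pm}(\delta)=\alpha\pm m\delta,\qquad m=\tfrac12\,\eta^{1+|D\setminus R|}\,\beta\,\big|E[f\mid do(\X=\x)]\big|,
\]
for some $\alpha$. By Equation \ref{eq:effect}, $m$ is at least a positive constant depending only on $n$.

It remains to show that $\alpha$ is the largest mean when $\delta=0$. In that case $\rho_Y$ is uniform under every arm on $\X$. So none of these arms has mean above $\alpha$, and $\alpha\ge\eta/2+(1-\eta)^2$. An arm on another set of $\A^*$ fails one of the $L$ tests with probability $1/2$. Since $1/(2L)\ge4\eta$, its mean is at most
\[
\eta+(1-\eta)(1-4\eta)<\eta/2+(1-\eta)^2.
\]
Lemma \ref{lem:cover} takes care of the sets outside $\A^*$.
\end{proof}

We now prove part 2 of the theorem. Every price is at least $1$, and a set with no ancestor of $Y$ has price exactly $1$. A set that contains an ancestor of $Y$ can be covered only by another such set. Hence we can choose $\X\in\A^*$ containing an ancestor of $Y$, and a district $R$ of $D(\X)$, with $\min_Zc_Z\pi(R,Z)=\Lambda$. Apply Lemma \ref{lem:hard} with
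\[
\delta=\min\Big\{1,\sqrt{\frac{\Lambda}{16\cdot5^nB}}\Big\}.
\]
A round of cost $c_Z$ contributes divergence at most $8\cdot5^n\delta^2c_Z/\Lambda$. By the chain rule, the divergence between complete runs of the algorithm under $\PP_\delta$ and $\PP_{-\delta}$ is at most $8\cdot5^n\delta^2B/\Lambda\le1/2$. By Pinsker's inequality, the two distributions of the output are within total variation distance $1/2$.

In both networks the best mean is at least $\alpha+m\delta$. For any arm $a$, we have $\mu_a(\delta)+\mu_a(-\delta)=2\mu_a(0)\le2\alpha$. So the regrets of $a$ in the two networks sum to at least $2m\delta$. The two output distributions have common mass at least $1/2$, so the two expected simple regrets sum to at least $m\delta$. One of them is at least $m\delta/2$, which proves part 2.

For part 1, apply the same argument with $\A=\{\X\}$. The errors of any estimate of $\mu_{a^+}$ in the two networks sum to at least $2m\delta$, and the conclusion follows in the same way. \qed

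\subsection{Proofs of Corollaries \ref{cor:thr} and \ref{cor:id} and Theorem \ref{thm:np}}\label{sec:pfcons}
\begin{proof}[Proof of Corollary \ref{cor:thr}]
Every nonempty experiment has $c_Z\pi(R,Z)\ge\gamma$, with equality for $Z=\X$ when $\X\neq\emptyset$. Observation has $\pi(R,\emptyset)=p^{-k}$, where $k$ is the length of a shortest admissible cut. So $\Lambda=\min\{\gamma,p^{-\kappa}\}$, and Theorems \ref{thm:upper} and \ref{thm:lower} apply.

We have $\kappa\ge1$, since some set $\{X\}\in\A^*$ has a child in $D(\{X\})$. For any $\{X\}\in\A^*$ and any $R$, the cut $(X)$ is admissible unless $X\in C(\emptyset)$. In that case a $\bi$ path through ancestors of $Y$ joins $X\notin D$ to $R\subseteq D$. It contains an edge $w\bi w'$ with $w\notin D$ and $w'\in D$. Then $w$ has a directed path to $X$, and $w'$ has a directed path to $Y$ avoiding $X$. Together these contain a backdoor path from $X$ to $Y$ with no collider. Either hypothesis rules this case out.
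\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:id}]
Every network of the class lies in $\M(\p)$ for some $\p$ that is positive on $T$. If the cuts exist, Theorem \ref{thm:stab} shows that two networks that agree on all experiments have the same means $\mu_{\x}$. Suppose instead that some district $R$ has no such cut. Take $\A=\{\X\}$, and let $p_w=p_0$ on $T$ and $p_w=0$ elsewhere. Then $\pi(R,Z)=\infty$ for all $Z$. By Lemma \ref{lem:hard}, $\PP_1$ and $\PP_{-1}$ agree on all experiments and give $a^+$ different means. Lemma \ref{lem:greedy} gives the polynomial-time test.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
Given an undirected graph $\Gamma$, start with the edge $X\to Y$. For each vertex $u$, add a node $V_u$ and the edge $V_u\to X$. For each edge $e=uv$, add nodes $W_{e,u}$ and $W_{e,v}$ with
\[
W_{e,u}\to V_u,\qquad W_{e,v}\to V_v,\qquad X\bi W_{e,u}\bi W_{e,v}\bi Y .
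\]
Here $D=R=\{Y\}$, and every admissible cut contains $X$. Let $F$ be the set of nodes removed before $X$. Since $X\notin C(F)$, for each edge $e=uv$ one of $W_{e,u},W_{e,v}$ lies outside $A(F)$. So $F$ contains one of $W_{e,u},W_{e,v},V_u,V_v$. Mapping these nodes to their vertices gives a vertex cover of size at most $|F|$. Conversely, the nodes $V_u$ of a vertex cover, followed by $X$, form an admissible cut. Hence $\kappa$ is one more than the size of a minimum vertex cover of $\Gamma$. It is finite, so by Theorem \ref{thm:stab} the effect is identifiable for positive networks.
\end{proof}

\end{document}
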